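# The shortest string stable delayed spacing policies under communication delay and limited radar gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle in a platoon observes its predecessor through a radar, which is immediate but noisy, and through messages, which are accurate but late. This paper determines the shortest string stable delayed spacing policy that the two sources can support together. The vehicle model is known and has actuation delay $\phi_i$, the messages are exact and have constant delay $\theta$, and the $\mathcal L_2$ gain from the radar's range-rate error to the acceleration is at most $k$. Over all stable linear time-invariant controllers, a headway $h$ is achievable if and only if $h>\phi_i+\eta(k\theta)/k$, for an explicit function $\eta$. For $L\le\pi/2$ it equals $\eta(L)=2-L-2\tan(\pi/4-L/2)$, and in this range nonlinear and time-varying controllers cannot lower the infimum. For large $L$, $\eta(L)=2/\pi-2\pi/(3L^2)+o(L^{-2})$. Proper spacing policies and tracking controllers are constructed for every headway above the infimum.

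## 1. Introduction

Platooning aims at short inter-vehicle distances without amplification of disturbances along the string. The desired distance is prescribed by a *spacing policy*, and its steady-state ratio to the velocity is the *headway*. If a controller tracks the policy exactly, string stability becomes a property of the policy [2, 3].

Wijnbergen, de Haan and Lefeber [1] extend this approach to vehicles with an actuation delay $\phi_i$ by placing predicted states in the policy. Their delayed constant spacing policy is string stable with headway $\phi_i$, but its controller needs undelayed messages. For a communication delay $\theta$ they suggest a modification that lengthens the headway [1, Remark 3]. They also observe that radar measurements are not subject to this delay, and leave the mixed situation open.

Other treatments of communication delay fix a controller structure or optimize numerically. For a three-gain controller with feedforward gain $k_a\in(0,1)$ and engine lag at most $\tau_0$, any headway above $\max\{2(\tau_0+k_a\theta)/(1+k_a),\theta/2\}$ suffices [4]. Actuation delay and noisy messages are treated for the same structure in [5, 6]. Further approaches use $H_\infty$ synthesis [7], radar-based estimates in place of messages [8], a Smith predictor with two-way communication [9], or past states of the predecessor [10]. A recent overview is given in [11].

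In this paper, we ask how much headway a late message is worth when it is combined with the radar in the best possible way. Some limit on the use of the radar is needed, since differentiating an ideal radar signal would make messages redundant. We therefore bound the closed-loop gain from radar errors to the acceleration by $k$. To our knowledge, the resulting trade-off has not been determined before.

First, we find the exact infimum of the headway over all stable linear time-invariant controllers, for every $k,\theta>0$ and a known vehicle model. It is strictly smaller than both $\phi_i+\theta$ and the infimum without messages. Secondly, we realize every larger headway by a proper delayed spacing policy and an explicit controller. Thirdly, for $k\theta\le\pi/2$ we extend the lower bound to nonlinear and time-varying controllers. Finally, for $k\theta\le1$ we find the infimum over linear controllers whose velocity step response does not overshoot.

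Analyticity has long been used to derive limitations for platoons [12], and nonnegative multipliers are a standard optimality certificate in $H_\infty$ problems with several constraints [13]. The work here lies in finding the optimizer and the multiplier explicitly. The multiplier interpolates an indicator function, in the spirit of the Beurling–Selberg functions [14].

Section 2 states the problem and Section 3 solves it. Section 4 analyzes the solution, Section 5 gives numerical values, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Motivation and problem formulation

As in [1], vehicle $i$ has the dynamics
$$\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-\phi_i),\tag{1}$$
with known $\tau_i>0$ and $\phi_i\ge0$. Write $x_i=(q_i,v_i,a_i)$ and $\Delta_i=q_{i-1}-q_i$. At time $t$, its controller has access to the present and past values of:

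- its own state and input, and hence the prediction $x_i(t+\phi_i)$;
- the radar signals $\Delta_i(t)+\nu(t)$ and $\dot\Delta_i(t)+\dot\nu(t)$, where $\nu$ is a measurement error;
- the message $x_{i-1}(t-\theta)$, where $\theta>0$.

A transfer function $H$ is called *stable* if it is holomorphic and bounded on some half plane $\operatorname{Re}s>-\delta$, $\delta>0$, and real for real $s$. We write $\|H\|_\infty=\sup_\omega|H(j\omega)|$. The response of $H$ to a signal $y$ from zero initial state is $H[y]$, and a hat denotes the Laplace transform.

Together with the vehicle's own state, the radar reveals the predecessor's motion only through $q_{i-1}+\nu$. For a causal linear time-invariant controller and zero initial conditions, the closed loop therefore has the form
$$\hat v_i=e^{-\phi_is}\Big(R(s)\,(\hat v_{i-1}+s\hat\nu)+e^{-\theta s}C(s)\,\hat v_{i-1}\Big).\tag{2}$$

**Definition 1.** Such a controller is *admissible* if $R$ and $C$ are stable and $G:=R+e^{-\theta s}C$ satisfies $G(0)=1$. Its *radar gain* is $\|sR\|_\infty$, and its *headway* is $h=\phi_i-G'(0)$.

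The radar gain is the $\mathcal L_2$ gain from $\dot\nu$ to $a_i$. At constant velocity and with $\nu=0$, the distance settles at $\Delta_i=hv_i$. Following [1], the controller is *string stable* if, for $\nu=0$, zero initial conditions and every motion of the predecessor,
$$\int_0^T|v_i|^2\,dt\le\int_0^T|v_{i-1}|^2\,dt\qquad\text{for all }T>0.\tag{3}$$
For an admissible controller this is equivalent to $\|G\|_\infty\le1$.

We consider the delayed spacing policies
$$\Delta_i^{\rm ref}(t)=\int_t^{t+\phi_i}v_i(t')\,dt'+(p*v_{i-1})(t),\tag{4}$$
where $p$ is integrable and $*$ is convolution over $[0,t]$. The spacing error is
$$e_i(t)=\Delta_i(t)-\Delta_i^{\rm ref}(t)=q_{i-1}(t)-q_i(t+\phi_i)-(p*v_{i-1})(t).\tag{5}$$
The choice $p=0$ is the delayed constant spacing policy of [1]. Taking for $p$ the indicator of $[0,\theta]$ adds the whole communication delay to the headway.

The form (4) is no restriction. By (2) and (5), every admissible controller *tracks* the policy with $\hat p=(1-G)/s$, meaning that $e_i\equiv0$ for $\nu=0$ and zero initial conditions. Its headway is $\phi_i+\int_0^\infty p\,dt$.

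Two further notions are taken from [1]. A controller *asymptotically stabilizes* a policy if, for $\nu=0$, $e_i(t)\to0$ for all initial conditions and all motions of the predecessor. A policy is *proper* if $\Delta_i$, $\dot\Delta_i$ and $a_i$ are bounded in terms of the suprema of $(v_{i-1},e_i)$, $(a_{i-1},\dot e_i)$ and $(a_{i-1},\ddot e_i)$, respectively, up to a decaying contribution of the initial condition. We require these bounds for $t\ge\phi_i$, since the earlier motion is fixed by the initial input.

**Problem 1.** Given $k,\theta>0$, determine the headways of all admissible string stable controllers with radar gain at most $k$. Realize each of them by a proper spacing policy that is tracked and asymptotically stabilized.

The problem concerns one pair of vehicles, so its solution applies link by link in a heterogeneous platoon.

## 3. Control design and implementation

For $L>0$, let $m\ge0$ be the integer with $(m-\frac12)\pi<L\le(m+\frac12)\pi$, and put
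$$\sigma=(-1)^m,\qquad b=\tan\Big(\frac{(2m+1)\pi}{4}-\frac L2\Big)\ge0,\qquad E(s)=\sigma e^{-Ls}\,\frac{1-bs}{1+bs}.\tag{6}$$
These choices give $E(j)=-j$. Let $\alpha_l$ be the roots of $s+E(s)=0$ in the open right half plane, listed with multiplicity. There are finitely many by Lemma 3 below. Define
$$\eta(L)=2\sigma-L-2b+\sum_l\frac2{\alpha_l}.\tag{7}$$

**Theorem 2.** *Consider the dynamics (1) and let $k,\theta>0$. An admissible string stable controller with radar gain at most $k$ and headway $h$ exists if and only if*
$$h>h^\star:=\phi_i+\frac{\eta(k\theta)}{k}.$$
*For every such $h$, the controller can be chosen to track and asymptotically stabilize a proper spacing policy of the form (4).*

The proof compares an arbitrary controller with an extremal response, built from
$$B(s)=\frac{s(1+bs)+\sigma(1-bs)e^{-Ls}}{1+s^2},\qquad \Gamma(s)=\frac{1-sE(s)}{s+E(s)}=\sigma e^{-Ls}\frac{B(-s)}{B(s)}$$
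and
$$W_\star=\sigma\prod_l\frac{\alpha_l-s}{\alpha_l+s},\qquad G_\star=W_\star\Gamma,\qquad D_\star=-\sigma(1-bs)\frac{W_\star}{B}.\tag{8}$$
Direct substitution gives the identity
$$\sigma e^{Ls}B(s)=sB(-s)+1-bs.\tag{9}$$

**Lemma 3.** *The function $B$ is entire and has no imaginary zeros. Its zeros in the right half plane are the finitely many $\alpha_l$ and satisfy $|s|<1$. Its zeros in the left half plane satisfy $|s|>1$. The functions $W_\star$, $G_\star$ and $D_\star/(1+s)$ are stable, $|W_\star|=|G_\star|=1$ on the imaginary axis, and*
$$sG_\star=W_\star+e^{-Ls}D_\star,\qquad G_\star(0)=1,\qquad G_\star'(0)=-\eta(L).\tag{10}$$

**Proof.** We have $|E|<1$ to the right of the imaginary axis, $|E|=1$ on it and $|E|>1$ to its left. This locates the roots of $s+E$. The imaginary roots are $\pm j$, and they are simple because $1+E'(j)=1+j\big(L+2b/(1+b^2)\big)\ne0$. Moreover, $B=(1+bs)(s+E)/(1+s^2)$, and $B(-1/b)\neq0$ if $b>0$.

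For small $\delta>0$, $E$ is bounded on $\operatorname{Re}s\ge-\delta$, so $s+E$ has finitely many roots there. This proves the claims on $B$. After decreasing $\delta$, the only such roots are $\pm j$ and the $\alpha_l$. All of them cancel in (8), and $G_\star=O(1)$ and $D_\star=O(|s|)$ at infinity in this half plane. This gives stability.

The moduli equal one because $B$ is real and the $\alpha_l$ are real or come in conjugate pairs. Finally, (10) follows from (9), $\Gamma(0)=\sigma$ and $\Gamma'(0)/\Gamma(0)=L+2b-2\sigma$. ∎

To certify optimality, let
$$F(s)=-s^2B(s)B(-s),$$
and let $r$ be the sum of the principal parts of $1/F$ at its poles in $|s|<1$. These poles are $0$ and $\pm\alpha_l$. The function $r$ is rational and even, so $r=O(|s|^{-2})$ at infinity.

**Lemma 4.** *The entire function $M=Fr$ satisfies $0\le M(j\omega)\le1$ for all real $\omega$. If $L\le\pi/2$, there are no roots $\alpha_l$.*

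**Lemma 5.** *The function $\eta$ is continuous on $(0,\infty)$, and $\eta(L)=\frac2\pi-\frac{2\pi}{3L^2}+o(L^{-2})$ as $L\to\infty$.*

Both lemmas are proved in the Appendix.

**Proof of Theorem 2.** ($\Rightarrow$) Rescale time so that $k=1$ and $\theta=L$. We must show that $-G'(0)>\eta(L)$. We use the Phragmén–Lindelöf principle: a function that is holomorphic and polynomially bounded on the closed right half plane is bounded there by its supremum on the imaginary axis.

Put $W=sR$. Then $|G|\le1$ and $|W|\le1$ on the right half plane, and $sG-W=e^{-Ls}sC$. Consider
$$K=M\,\frac{G}{G_\star}+(1-M)\,\frac{W}{W_\star}.\tag{11}$$
Both terms are holomorphic on the closed right half plane. For the first, this follows from
$$M/G_\star=-\sigma e^{Ls}\,(s^2rB)\,(B/W_\star).$$
For the second, only the points $\alpha_l$ need checking, and there $(1-M)/W_\star=(F/W_\star)(1/F-r)$ is holomorphic by the definition of $r$.

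Using (9), we obtain
$$W_\star K=W-s^2rB\,\Big(e^{-Ls}B(-s)\,sC+(1-bs)\,G\Big).$$
The functions $s^2r$, $B$, $e^{-Ls}B(-s)$ and $1/W_\star$ are bounded at infinity in the right half plane, so $K=O(|s|)$. On the imaginary axis, Lemmas 3 and 4 give
$$|K|\le M|G|+(1-M)|W|\le1.$$
Hence $|K|\le1$ on the right half plane.

Since $1-M=F\,(1/F-r)=O(s^2)$ at the origin, $K(0)=1$ and $K'(0)=G'(0)+\eta(L)$. Furthermore, $M\not\equiv1$ because $F$ is not rational, and $W(0)=0$. Thus $|K(j\omega)|<1$ for small $\omega\ne0$, and $K$ is not constant. The harmonic function $1-\operatorname{Re}K$ is therefore positive in the open right half plane and vanishes at the origin. Hopf's boundary lemma gives $K'(0)<0$, as required.

($\Leftarrow$) By Lemma 5, there is $\kappa\in(0,k)$ such that $\varepsilon:=h-\phi_i-\eta(\kappa\theta)/\kappa>0$. Take $L=\kappa\theta$ in (8) and define the stable filters
$$G(s)=\frac{G_\star(s/\kappa)}{1+\varepsilon s},\qquad W(s)=\frac{\kappa W_\star(s/\kappa)}{1+\varepsilon s},\qquad D(s)=\frac{\kappa D_\star(s/\kappa)}{1+\varepsilon s}.\tag{12}$$
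They satisfy $sG=W+e^{-\theta s}D$, $\|G\|_\infty\le1$, $\|W\|_\infty\le\kappa$, $G(0)=1$ and $\phi_i-G'(0)=h$. Choose the policy (4) with $\hat p=(1-G)/s$.

The radar provides the velocity $\tilde v=v_i+\dot\Delta_i+\dot\nu=v_{i-1}+\dot\nu$, and hence the measured spacing error and its derivative,
$$\tilde e=\Delta_i+\nu-\int_t^{t+\phi_i}v_i\,dt'-p*\tilde v,\qquad \dot{\tilde e}=G[\tilde v]-v_i(t+\phi_i).$$
Apply the controller
$$u_i=\big((1+\tau_is)W\big)[\tilde v]+D\big[v_{i-1}(\cdot-\theta)+\tau_ia_{i-1}(\cdot-\theta)\big]+k_p\tilde e+k_d\dot{\tilde e},\tag{13}$$
in which all filters are stable. For $0<\mu<1/(2\tau_i)$, take $k_p=\mu^2(1-2\tau_i\mu)$ and $k_d=2\mu-3\tau_i\mu^2$, so that
$$\chi(s):=\tau_is^3+s^2+k_ds+k_p=(s+\mu)^2(\tau_is+1-2\tau_i\mu).$$
Substituting (13) into (1) gives (2) with
$$R=\frac{s(1+\tau_is)W+(k_ds+k_p)G}{\chi},\qquad C=\frac{s(1+\tau_is)D}{\chi}.$$
These are stable and $R+e^{-\theta s}C=G$. Hence the controller is admissible and string stable, has headway $h$, and tracks the policy. From $|\chi(j\omega)|\ge(1-2\tau_i\mu)(\omega^2+\mu^2)|1+j\tau_i\omega|$ we get
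$$\|sR\|_\infty\le\frac{\kappa+3\mu}{1-2\tau_i\mu},\tag{14}$$
which is at most $k$ for small $\mu$.

For $\nu=0$ and arbitrary initial conditions, the same substitution gives $\chi\hat e_i=P+DN$. Here $P$ is a polynomial of degree at most two, and $N$ is a stable function determined by $v_{i-1}(0)$ and the messages received during $[0,\theta]$. Since $DN/\chi$ is stable and $O(|s|^{-3})$, $e_i$ decays exponentially.

It remains to check properness. By (8), $G$ is a constant multiple of $e^{-\theta s}/(1+\varepsilon s)$ plus a stable term of order $|s|^{-2}$. Its impulse response $-\dot p$ is therefore bounded and decays exponentially. The same holds for $p$, and $p(0)=1$. From (5),
$$\begin{aligned}\Delta_i(t+\phi_i)&=\textstyle\int_t^{t+\phi_i}v_{i-1}\,dt'+(p*v_{i-1})(t)+e_i(t),\\ \dot\Delta_i(t+\phi_i)&=\textstyle\int_t^{t+\phi_i}a_{i-1}\,dt'+(p*a_{i-1})(t)+p(t)v_{i-1}(0)+\dot e_i(t),\\ a_i(t+\phi_i)&=-(\dot p*a_{i-1})(t)-\dot p(t)v_{i-1}(0)-\ddot e_i(t).\end{aligned}$$
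These identities give the required bounds. ∎

**Remark 1.** The limit $k$ concerns the acceleration $a_i$. If $\varepsilon\ge\tau_i$, then $\|(1+\tau_is)W\|_\infty\le\kappa$ and $\|(1+\tau_is)G\|_\infty\le1$, so the estimate (14) also bounds the gain from $\dot\nu$ to $u_i$. Imposing the limit on the commanded input therefore raises the infimum by at most $\tau_i$.

**Remark 2.** If the predecessor transmits its prediction $x_{i-1}(t+\phi_{i-1})$, Theorem 2 applies with $\theta-\phi_{i-1}$ in place of $\theta$, provided this difference is positive.

## 4. Analysis of spacing policies

### 4.1. Short communication delays

For $L\le\pi/2$ the sum in (7) is empty, by Lemma 4.

**Corollary 6.** *If $k\theta\le\pi/2$, then*
$$h^\star=\phi_i-\theta+\frac2k\left(1-\tan\Big(\frac\pi4-\frac{k\theta}2\Big)\right).$$
*In particular, $h^\star=\phi_i+\theta-k\theta^2+O(k^2\theta^3)$ as $k\theta\to0$.*

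In this range the lower bound does not depend on linearity. Write $a_i^\nu$ for the follower's acceleration under the radar error $\nu$.

**Theorem 7.** *Let $k\theta\le\pi/2$. Consider a causal, possibly nonlinear and time-varying controller that uses the measurements of Section 2 and yields unique global solutions. Suppose that, for zero initial conditions and all smooth $v_{i-1}$ and $\nu$ vanishing near $t=0$:*

*i) if $\nu=0$, then (3) holds;*

*ii) if $\nu=0$ and $v_{i-1}(t)=V$ for all large $t$, then $v_i(t)\to V$ and $\Delta_i(t)\to hV$;*

*iii) $\int_0^T|a_i^\nu-a_i^0|^2dt\le k^2\int_0^T|\dot\nu|^2dt$ for all $T>0$.*

*Then $h\ge h^\star$.*

The proof is given in the Appendix. It uses one start and one stop of the predecessor. Until a message arrives, the follower cannot distinguish either manoeuvre from a radar error.

### 4.2. Long communication delays

A message permits a shorter headway however late it is.

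**Corollary 8.** *The infimum $h^\star$ is nondecreasing in $\theta$, and for all $k,\theta>0$,*
$$h^\star<\phi_i+\min\Big\{\theta,\ \frac2{\pi k}\Big\}.$$
*Every admissible string stable controller with radar gain at most $k$ that uses no messages has $h\ge\phi_i+2/(\pi k)$. For fixed $k$, the difference between this value and $h^\star$ is asymptotic to $2\pi/(3k^3\theta^2)$ as $\theta\to\infty$.*

**Proof.** A controller can delay its messages further, so $\eta$ is nondecreasing by Theorem 2. Lemma 5 then gives $\eta<2/\pi$ and the asymptotic statement. For $L\le\pi/2$, $\eta(L)=\int_0^L\tan^2(\pi/4-x/2)\,dx<L$, and for larger $L$, $\eta(L)<2/\pi<L$. A controller with $C=0$ is admissible for every $\theta$, so its bound follows by letting $\theta\to\infty$. ∎

**Remark 3.** The trade-off is not smooth. For $\pi/2<L\le3\pi/2$, (16) in the Appendix shows that every $\alpha_l$ is real and satisfies $b\alpha_l<1$. Hence there is exactly one, namely the positive solution of $\alpha e^{L\alpha}=(1-b\alpha)/(1+b\alpha)$. Formula (7) becomes
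$$\eta(L)=\frac4{\alpha+e^{-L\alpha}}-2-L.$$
As $L\downarrow\pi/2$, $\alpha\sim1/b\sim(L-\pi/2)/2$. The slope of $\eta$ therefore jumps from $0$ to $\pi-3$ at $L=\pi/2$.

### 4.3. Spacing policies without overshoot

Condition (3) allows the velocity to overshoot. The step response of $G$ is $1-p$, so there is no overshoot precisely when $p\ge0$.

**Theorem 9.** *Let $k\theta\le1$. Among admissible string stable controllers with radar gain at most $k$ and $p\ge0$, the infimum of the headway is $\phi_i+\theta-k\theta^2/2$.*

**Proof.** Let $\varrho\in\mathcal L_2$ be the impulse response of $R$. On $[0,\theta]$ the step responses of $G$ and $R$ coincide. The function $w(t)=\frac12\max\{\theta-|t|,0\}^2$ has the nonnegative Fourier transform $\tilde w(\omega)=2(\omega\theta-\sin\omega\theta)/\omega^3$. By Parseval's identity,
$$\int_0^\theta(1-p)\,dt=-\int_0^\infty\dot w\varrho\,dt=\frac1{2\pi}\int_{\mathbb R}j\omega R(j\omega)\tilde w(\omega)\,d\omega\le kw(0)=\frac{k\theta^2}2.$$
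Since $h\ge\phi_i+\int_0^\theta p\,dt$, the lower bound follows.

Conversely, use (12) and (13) with $L=\kappa\theta<1$, replacing (8) by
$$G_\star=\frac{1-e^{-Ls}}s+(1-L)e^{-Ls},\qquad W_\star=1,\qquad D_\star=(1-L)s-1.$$
The first two identities in (10) still hold, and $G$ has a nonnegative impulse response of unit mass. Hence $\|G\|_\infty=1$, $p\ge0$, and (14) applies. The headway is $\phi_i+\theta-\kappa\theta^2/2+\varepsilon$. Let $\kappa\uparrow k$ and $\varepsilon\downarrow0$. ∎

For small $k\theta$, half of the saving $k\theta^2$ in Corollary 6 is thus available without overshoot.

## 5. Numerical illustration

Evaluating (7) gives the following rounded values.

| $L$ | $0.25$ | $0.5$ | $1$ | $\pi/2$ | $\pi$ | $3\pi/2$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\eta(L)$ | 0.197 | 0.314 | 0.413 | 0.429 | 0.557 | 0.576 | 0.637 |

Take $\phi_i=0.15$ s, as for the vehicles in [1], and $k=2\ \mathrm s^{-1}$. At the delay $\theta=0.02$ s reported there, the headway $\phi_i+\theta$ is within one millisecond of optimal.

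On a degraded link with $\theta=0.5$ s, that headway is $0.65$ s, and discarding the messages requires at least $0.468$ s. Combining both sources allows any headway above $0.357$ s.

## 6. Conclusion and recommendations

For a known vehicle model and a constant communication delay, we determined all string stable headways that stable linear time-invariant controllers can achieve with a given radar gain. Each is realized by a proper delayed spacing policy that includes the predecessor's past velocity. The actuation delay enters the infimum additively, while the communication delay contributes less than $\min\{\theta,2/(\pi k)\}$.

Whether nonlinear controllers can do better for $k\theta>\pi/2$ remains open. The controllers (13) have not been tested on vehicles, and close to the infimum they correct initial spacing errors slowly. Natural next steps are to prescribe a convergence rate and to include model uncertainty and collision constraints.

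## Appendix

**Proof of Lemma 4.** Let $Q$ be the open first quadrant and put $f(z)=F(jz)$. This function is entire, even, real on the real axis and positive there except at $0$. Define
$$\Psi(z)=Lz+2\arctan(bz)-(m+\tfrac12)\pi$$
on $\operatorname{Re}z>0$, and extend it continuously to $\overline Q\setminus\{j/b\}$. If $b=0$, all references to the point $j/b$ are void. Then $\Psi(1)=0$ and $E(jz)=-je^{-j\Psi(z)}$. With $\lambda=\log z$, we obtain $f=(1+b^2z^2)g$, where
$$g(z)=\frac{z^2\,(1+z^2-2z\cos\Psi)}{(1-z^2)^2}=z\,\frac{\cosh\lambda-\cos\Psi}{2\sinh^2\lambda}.\tag{15}$$
On $\overline Q$ we have $0\le\operatorname{Re}\,2\arctan(bz)\le\pi$ and $\operatorname{Im}\Psi\ge L\operatorname{Im}z$. In particular, $|g|$ grows exponentially as $\operatorname{Im}z\to\infty$ with $\operatorname{Re}z$ bounded. On the imaginary axis, $\operatorname{Re}\Psi(jy)$ equals $-(m+\frac12)\pi$ for $0\le by<1$ and $-(m-\frac12)\pi$ for $by>1$.

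*Step 1: location of the zeros.* The function $z\Psi'(z)=Lz+2bz/(1+b^2z^2)$ has positive real part for $\operatorname{Re}z>0$. Hence $\operatorname{Re}\Psi$ increases along rays from the origin in this half plane. Averaging $d\Psi/d\lambda=z\Psi'$ over the segment from $0$ to $\lambda$ also gives $\operatorname{Re}(\Psi/\lambda)>0$ on $\overline Q\setminus\{0,1,j/b\}$.

Let $z\in\overline Q\setminus\{0\}$ be a zero of $f$. Then $|z|\ne1$ by Lemma 3, and $z\ne j/b$ because $B(\pm1/b)\ne0$. By (15), $\Psi\pm j\lambda=2\pi n$ for one of the signs and some integer $n$. Thus $\operatorname{Re}(n/\lambda)>0$, so $n$ is nonzero and has the sign of $\log|z|$. Since $|\operatorname{Im}\lambda|\le\pi/2$,
$$\operatorname{Re}\Psi(z)\le-\tfrac{3\pi}2\ \text{ if }|z|<1,\qquad \operatorname{Re}\Psi(z)\ge\tfrac{3\pi}2\ \text{ if }|z|>1.\tag{16}$$

*Step 2: the case $m=0$.* Here $\operatorname{Re}\Psi\ge-\pi/2$ on $\overline Q$, so (16) excludes any roots $\alpha_l$. Consequently $r=-1/s^2$ and $M(j\omega)=|B(j\omega)|^2$. The function $c(t)=\cos t-b\sin t$ decreases from $1$ to $b\ge0$ on $[0,L]$, and $\dot c(L)=-1$. Integration gives
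$$B(s)=b+\int_0^Lc(t)e^{-st}\,dt.$$
Hence $|B(j\omega)|\le B(0)=1$. From now on, let $m\ge1$.

*Step 3: the maximum of $g$ on the real axis.* Since $\Psi(0)<-\pi$, there are $0<\omega_-<1<\omega_+$ with $\Psi(\omega_\pm)=\pm\pi$. By (15), $0\le g(\omega)\le\omega^2/(1-\omega)^2$ for $\omega\ge0$, $\omega\neq1$, and the upper bound is attained at $\omega_\pm$. This bound has positive derivative on $(0,1)$ and negative derivative on $(1,\infty)$. It follows that $g\le g(\omega_-)$ on $[0,\omega_-]$, that $g\le g(\omega_+)$ on $[\omega_+,\infty)$, and that $g'(\omega_-)>0>g'(\omega_+)$. Therefore $g$ attains its maximum $g_0>0$ over $\mathbb R$ at some $\omega_0\in(\omega_-,\omega_+)$.

*Step 4: a curve on which $g$ is real.* The open set $S=\{z\in Q:|\operatorname{Re}\Psi(z)|<\pi\}$ has bounded real part. We claim that, for $t>g_0$, the set $Z_t=\{z\in S:g(z)\in[t,\infty)\}$ has no limit point on $\partial S$. There are three kinds of boundary points.

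- At real points, $g\le g_0$.
- At $z\in Q$ with $\operatorname{Re}\Psi=\pm\pi$, the number $-\cos\Psi$ is real and at least one. Write $\lambda=\rho+j\vartheta$ with $0<\vartheta<\pi/2$. Then
$$\cosh\lambda=\cosh\rho\cos\vartheta+j\sinh\rho\sin\vartheta,\qquad\sinh\lambda=\sinh\rho\cos\vartheta+j\cosh\rho\sin\vartheta.$$
Hence $|\arg(\cosh\lambda-\cos\Psi)|<\vartheta$ and $\vartheta<\arg\sinh\lambda<\pi-\vartheta$. By (15), $g(z)$ has an argument in $(2\vartheta-2\pi,0)$, so it is not a positive number.
- Imaginary boundary points occur only for $m=1$ and $b>0$, at $z=jy$ with $y\ge1/b$. For $y>1/b$ we have $\Psi=-\pi/2+jY$ with $Y\ge Ly>y$, so
$$g(jy)=-\frac{y^2(1-y^2+2y\sinh Y)}{(1+y^2)^2}<0.$$
At $j/b$, $g$ has a simple pole, so $1/g$ is conformal there. As $g$ is real on the imaginary axis, it takes no real values near $j/b$ off that axis.

This proves the claim, so $Z_t$ is closed in $\mathbb C$. By the growth of $g$, the set $\{z\in S:g(z)\in[t_1,t_2]\}$ is compact whenever $g_0<t_1<t_2$.

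Near any point $z_0$ where $g$ is holomorphic, $g-g(z_0)$ is a power of a conformal coordinate. Hence an arc leaves $z_0$ along which $g-g(z_0)$ is positive and increasing. At $\omega_0$, such an arc cannot return to the real axis, and by symmetry it may be chosen in $Q$. It then starts in $S$. Continue it, choosing any outgoing arc at a critical point.

By the compactness just shown, the continuation exists for all values of $g$ and meets finitely many critical points in each bounded range of values. We obtain a simple, locally rectifiable path $\gamma$ with
$$\gamma(g_0)=\omega_0,\qquad \gamma(t)\in S\ \text{ and }\ g(\gamma(t))=t\quad\text{for }t>g_0.$$
Since $Z_t$ is closed and contains no pole of $g$, the path tends to infinity.

*Step 5: an integral formula for $M$.* Let $\Omega$ be the region between the curve $\gamma\cup\overline\gamma$ and its negative. It has bounded real part, contains the imaginary axis, and meets $\mathbb R$ in $(-\omega_0,\omega_0)$.

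The zeros of $f$ in $\Omega$ are exactly those with $|z|<1$. By symmetry it suffices to check this in $\overline Q$. If $|z|<1$, the segment $[0,z]$ either is imaginary or satisfies $\operatorname{Re}\Psi\le-3\pi/2$ by Step 1. It misses $\gamma$, so $z\in\Omega$. If $|z|>1$, then (16) implies $\operatorname{Re}z>0$, and the outward ray from $z$ satisfies $\operatorname{Re}\Psi\ge3\pi/2$. This ray misses $\gamma$ and has unbounded real part, so $z\notin\Omega$.

Fix $\omega>0$ with $\omega\ne\omega_0$. Let $\iota=1$ if $\omega<\omega_0$ and $\iota=0$ otherwise. The residues of
$$\frac{2z}{f(z)(\omega^2-z^2)}=\frac1{f(z)}\Big(\frac1{\omega-z}+\frac1{-\omega-z}\Big)$$
in $\Omega$ sum to $2r(j\omega)-2\iota/f(\omega)$. Apply the residue theorem to $\Omega$, closed off by horizontal segments whose contributions vanish by the growth of $g$. By symmetry, the boundary integral is $4j$ times the imaginary part of the integral along $\gamma$. Multiplying by $f(\omega)$ gives
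$$M(j\omega)-\iota=\frac{f(\omega)}\pi\operatorname{Im}\int_\gamma\frac{2z\,dz}{f(z)(\omega^2-z^2)}=-\frac{g(\omega)}\pi\int_{g_0}^\infty\frac{d\psi(t)}t,$$
where
$$\psi(t)=\arg\frac{\gamma(t)^2-\omega^2}{1+b^2\gamma(t)^2}.$$
The point $\gamma(t)^2$ lies in the closed upper half plane, which this Möbius map preserves. Thus $0\le\psi\le\pi$, and $\psi(g_0)=\pi(1-\iota)$. Integration by parts yields
$$\begin{aligned}1-M(j\omega)&=\frac{g(\omega)}\pi\int_{g_0}^\infty\frac{\psi(t)}{t^2}\,dt&&\text{for }\omega<\omega_0,\\ M(j\omega)&=\frac{g(\omega)}\pi\int_{g_0}^\infty\frac{\pi-\psi(t)}{t^2}\,dt&&\text{for }\omega>\omega_0.\end{aligned}$$
Both right-hand sides lie in $[0,g(\omega)/g_0]\subset[0,1]$. Since $M$ is even and continuous, the lemma follows. ∎

**Proof of Lemma 5.** In the closed unit disc, $\Gamma$ has only the poles $\alpha_l$ and the zeros $-\alpha_l$. The residues of $\Gamma'/(s\Gamma)$ in the disc therefore sum to $-\eta(L)$. Let $A$ be the right half of the unit circle, oriented from $-j$ to $j$. Since $\Gamma'/\Gamma$ is even,
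$$\eta(L)=-\frac1{\pi j}\int_A\frac{\Gamma'(s)}{\Gamma(s)}\,\frac{ds}s.$$
On $A$ we have $1/\Gamma=se^{\ell}$, where $\ell=\log(1+E/s)-\log(1-sE)$ with principal branches. The function $\ell$ extends smoothly to the endpoints, and $\ell(j)+\ell(-j)=0$ because $|\Gamma(j)|=1$. Integration by parts gives
$$\eta(L)=\frac2\pi+\frac1{\pi j}\int_A\frac{\ell(s)}{s^2}\,ds.$$
Substitute $s=je^{-jx}$ and $\zeta(x)=jE(s)$. Then $\ell=\log(1-\zeta e^{jx})-\log(1-\zeta e^{-jx})$, and hence
$$\eta(L)=\frac2\pi-\frac4\pi\operatorname{Re}\int_0^{\pi/2}e^{jx}\sum_{n\ge1}\frac{\sin nx}n\,\zeta(x)^n\,dx.\tag{17}$$
Since $|\zeta|\le e^{-L\sin x}\le e^{-2Lx/\pi}$, the integrand is bounded in modulus by $x/(e^{2Lx/\pi}-1)$.

For fixed $x$, $\zeta(x)$ is continuous in $L$. This includes the points where $m$ changes: as $L\downarrow(m-\frac12)\pi$, $b\to\infty$ and $E\to(-1)^{m-1}e^{-Ls}$, which is its value at $L=(m-\frac12)\pi$. Dominated convergence proves that $\eta$ is continuous.

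Finally, put $x=y/L$. We have $\zeta(0)=1$, and the derivative of $(1-bs)/(1+bs)$ has modulus at most one on $A$. Therefore $\zeta(y/L)\to e^{-y}$ as $L\to\infty$. Dominated convergence in (17) gives
$$L^2\Big(\frac2\pi-\eta(L)\Big)\to\frac4\pi\int_0^\infty\frac{y\,dy}{e^y-1}=\frac{2\pi}3.\qquad∎$$

**Proof of Theorem 7.** Rescale time so that $k=1$ and $\theta=L$. A controller for one delay can also be implemented for any smaller delay, so by continuity we may assume $L<\pi/2$. Then $b>0$. On $[0,L]$, put
$$c(t)=\cos t-b\sin t,\qquad y(t)=\sin t+b\cos t.$$
These functions satisfy $\dot c=-y$ and $\dot y=c$. The first decreases from $1$ to $b$, and the second increases from $b$ to $1$. Since $\frac d{dt}(cy)=c^2-y^2$,
$$\int_0^L\big(c^2-(1-y)^2\big)\,dt=2(1-b)-L=\eta(L).\tag{18}$$

Suppose that $w(0)=0$ and $\int_0^t\dot w^2\le\int_0^ty^2$ for all $t\le L$. Convexity, integration by parts and the inequality $2y(\dot w-y)\le\dot w^2-y^2$ give
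$$\begin{aligned}\int_0^L\big((1-w)^2-c^2\big)\,dt&\ge-2\int_0^Lc\,(w-1+c)\,dt=-2\int_0^L(1-y)(\dot w-y)\,dt\\&\ge\int_0^L\frac{1-y}y\,(y^2-\dot w^2)\,dt\ge0.\end{aligned}\tag{19}$$
The last step is another integration by parts, using that $(1-y)/y$ decreases to zero.

Extend $y$ by $1$ for $t>L$ and fix $\epsilon>0$. Choose a smooth $\tilde y$ that vanishes near $0$, equals $1$ for large $t$, and satisfies $0\le\tilde y\le y$ and $\int_0^\infty(1-\tilde y)^2dt\le\int_0^L(1-y)^2dt+\epsilon$.

Let the predecessor change its velocity from $V_1\in\{0,1\}$ to $V_2=1-V_1$, starting at time $t_0$, along $V_1+(V_2-V_1)\tilde y(t-t_0)$. Up to time $t_0+L$, the measurements are the same as if it had stayed at $V_1$ with the radar error $\dot\nu(t)=(V_2-V_1)\tilde y(t-t_0)$. The follower's motion is therefore the same in both situations up to time $t_0+\phi_i+L$.

Let $v_i^0$ be the follower's velocity when the predecessor stays at $V_1$ and $\nu=0$, and put
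$$w(t)=\frac{(v_i-v_i^0)(t_0+\phi_i+t)}{V_2-V_1}.$$
Then $w=0$ for $t\le0$. The values of $w$ up to time $t$ depend on $\nu$ only up to time $t_0+t$. Applying iii) with $\dot\nu$ cut off smoothly just after that time gives $\int_0^t\dot w^2\le\int_0^t\tilde y^2\le\int_0^ty^2$ for $t\le L$. Hence (19) applies, and
$$\int_{-\phi_i}^L(1-w)^2\,dt\ge\phi_i+\int_0^Lc^2\,dt.\tag{20}$$

Now let the predecessor perform this manoeuvre from $0$ to $1$ at time $0$, and from $1$ to $0$ at a large time $T$. In the first case $v_i^0\equiv0$ by i). In the second case $v_i^0=1+o(1)$ on $[T,\infty)$ as $T\to\infty$, by ii). By (18) and (20), each of the integrals
$$\int_0^T\big((v_{i-1}-1)^2-(v_i-1)^2\big)\,dt,\qquad\int_T^{T+\phi_i+L}\big(v_{i-1}^2-v_i^2\big)\,dt$$
is at most $-\phi_i-\eta(L)+\epsilon+o(1)$. Since $v_{i-1}^2-v_i^2=(v_{i-1}-1)^2-(v_i-1)^2+2\dot\Delta_i$, condition (3) yields
$$0\le2\Delta_i(T)-2\big(\phi_i+\eta(L)-\epsilon\big)+o(1).$$
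By ii), $\Delta_i(T)\to h$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $h\ge\phi_i+\eta(L)$. ∎
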